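\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rema}[prop]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PDV}{P^{\mathrm{DV}}}
\newcommand{\PDVF}{\mathrm{P}^{\mathrm{DV}}}
\newcommand{\PAN}{P^{\mathrm{AN}}}
\newcommand{\dres}{d_{\mathrm{res}}}
\newcommand{\dtest}{d_{\mathrm{test}}}

\title{The cost of dropping normality in\\ empirical partially Bayes two sample testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

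\begin{document}
\maketitle

\begin{abstract}
Moderated two-sample tests compare means for $n$ features with a few replicates each. They learn the distribution of the variances from the data, but they assume normal noise. We study what it costs to remove this assumption from the validity guarantee. Observations are independent, and each feature has its own arbitrary noise distribution in each sample, subject to a known bound on the average variance. We construct p-values that are valid in finite samples, on average over these distributions. When the noise is in fact normal, with variances bounded away from zero and infinity, the same p-values converge to the normal-theory oracle as soon as each sample has three replicates. For variance distributions with a density bounded above and below on a square, we show that the smallest achievable distance to the oracle has three regimes, determined by the smaller sample size. It is bounded away from zero with two replicates. It lies between two negative powers of $\log n$ with three, four or five replicates. It lies between two negative powers of $n$ with six or more. The threshold at three comes from a characterization of normality: an infinite exchangeable sequence is a mixture of iid normal sequences if the residuals of its first three terms are spherically symmetric.
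\end{abstract}

\section{Introduction}

Our aim is to test equality of means in many parallel two-sample problems, with a fixed number of replicates and without a model for the noise. \citet{ling2025} recently showed that unequal variances are no obstacle in this regime. Their Dual-Variance Empirical Partially Bayes (DVEPB) method learns the joint distribution of the two variances across features, and its p-values converge to those of an oracle who knows that distribution. Their guarantees assume normal noise. This assumption matters, because a mean of three observations is not protected by the central limit theorem, and a treatment that changes the variance of a gene may also change its skewness.

The hope behind the empirical partially Bayes approach is that whatever one needs to know about the noise can be learned from the pooled residuals. A simple identity shows why this is doubtful once the shape of the noise is unknown. With three replicates, the residuals reveal the characteristic function of the errors only at frequencies with $t_1+t_2+t_3=0$, and there
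\begin{equation}
\label{eq:confound}
t_1^4+t_2^4+t_3^4=\tfrac12\,(t_1^2+t_2^2+t_3^2)^2 .
\end{equation}
Kurtosis within features acts through the left side. Heterogeneity of variances across features acts through the right side. The two effects can therefore cancel in the residuals while changing the null distribution of the test statistic. The freedom in the variances that makes DVEPB useful can also hide a failure of normality.

We show that the cancellation can never be exact, but that with up to five replicates it can be exponentially accurate. Consider p-values that must be valid for every population of noise distributions with bounded average variance. Their \emph{cost} is their expected distance from the DVEPB oracle when the noise happens to be normal (Section~\ref{sec:lower} gives the definition). Table~\ref{tab:main} states our main result.

\begin{table}[h]
\centering
\caption{The smallest achievable cost for $n$ independent features with $K_A$ and $K_B$ replicates (Theorem~\ref{theo:main}). The variance pairs have a density bounded above and below on a square in $(0,\infty)^2$, and $c,C,\gamma>0$ are constants.}
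\label{tab:main}
\medskip
\begin{tabular}{lcccc}
\toprule
$\min\{K_A,K_B\}$ & $2$ & $3$ & $4$ or $5$ & $6$ or more\\
\midrule
Lower bound & $c$ & $c/\log n$ & $c/(\log n)^{2}$ & $c/n$\\
Upper bound & $1$ & $C(\log n)^{-\gamma}$ & $C(\log n)^{-\gamma}$ & $Cn^{-\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds are attained by one procedure, Arbitrary-Noise Empirical Partially Bayes (ANEPB, Section~\ref{sec:anepb}), which treats the entire pair of noise distributions as the nuisance parameter. Its validity holds in finite samples (Theorem~\ref{theo:valid}). When the noise distributions are fixed, it yields compound p-values and controls the false discovery proportion with high probability (Theorem~\ref{theo:compound}). Its convergence to the oracle under normality (Theorem~\ref{theo:oracle}) needs three replicates per sample and variances bounded away from zero and infinity. These are the conditions under which \citet{ling2025} prove consistency of DVEPB. Thus, under their conditions, validity without normality comes at no asymptotic cost.

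The reason is that three replicates already certify normality of almost every feature (Theorem~\ref{theo:three}), although no single feature carries enough data to test it. The proof evaluates a moment generating function at the cube roots of unity and applies the Phragm\'en--Lindel\"of principle. The lower bounds hold for all procedures, even those that know the variance distribution. They rest on \eqref{eq:confound} and on analogous identities for four and five replicates.

The paper is theoretical. ANEPB involves an optimization over priors for which we give no efficient algorithm. We determine where the regimes in Table~\ref{tab:main} change, but not the best exponent within each regime.

\section{Statistical setting}
\label{sec:setting}

For each of $n$ independent units we observe two independent samples,
\begin{equation}
\label{eq:model}
Z_{ij}=\mu_{iA}+\xi_{ij}\quad(j\le K_A),\qquad Y_{ij}=\mu_{iB}+\zeta_{ij}\quad(j\le K_B).
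\end{equation}
The $\xi_{ij}$ are iid from $F_{iA}$ and the $\zeta_{ij}$ are iid from $F_{iB}$. These distributions have mean zero. They may be skewed or discrete, and they may differ between units and between samples. The means $\mu=(\mu_{iA},\mu_{iB})_{i\le n}$ are fixed and unrestricted, and $\cH_0=\{i:\mu_{iA}=\mu_{iB}\}$ is the set of null units. The sample sizes $K_A,K_B\ge2$ do not depend on $n$. We put $k=\min\{K_A,K_B\}$ and $K=K_A+K_B$.

Let $D_i$ be the difference of the sample means, and let $E_i=D_i-(\mu_{iA}-\mu_{iB})$ be its unobserved error. Let $S_i=(\hat\sigma^2_{iA},\hat\sigma^2_{iB})$ be the pair of sample variances. It is a function of the residual vector
\[
R_i=\big((Z_{ij}-Z_{i1})_{2\le j\le K_A},\ (Y_{ij}-Y_{i1})_{2\le j\le K_B}\big),
\]
whose law does not depend on the means. We omit the subscript $i$ for a generic unit.

Except in Section~\ref{sec:compound}, the pairs $(F_{iA},F_{iB})$ are iid from an unknown prior $\Pi$. For a known $M<\infty$, we assume that $\Pi$ belongs to
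\[
\cP(M)=\{\Pi:\ \EE_\Pi\Var(F_A)\le M,\ \EE_\Pi\Var(F_B)\le M\}.
\]
Some restriction of this kind is needed for nonparametric inference on means \citep{bahadur1956}.

We compare priors through two distances. With suprema over boxes $B$, that is, products of intervals, they are
\begin{align*}
\dres(\Pi,\Pi')&=\sup_B\big|\PP_\Pi[R\in B]-\PP_{\Pi'}[R\in B]\big|,\\
\dtest(\Pi,\Pi')&=\sup_B\big|\PP_\Pi[(|E|,S)\in B]-\PP_{\Pi'}[(|E|,S)\in B]\big|.
\end{align*}
The first measures what the residuals reveal. The second measures what a test needs.

\section{Normal noise and its residuals}
\label{sec:normal}

\subsection{Background}

For a distribution $H$ on $(0,\infty)^2$, let $\Pi_H$ be the law of $(\mathrm N(0,\sigma_A^2),\mathrm N(0,\sigma_B^2))$ when $(\sigma_A^2,\sigma_B^2)\sim H$. We write $\PP_H$ and $\EE_H$ for probabilities and expectations under $\Pi_H$. The oracle p-value of \citet{ling2025} is $\PDV_i=\PDVF(D_i,S_i;H)$, where
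\begin{equation}
\label{eq:oracle}
\PDVF(d,s;H)=\PP_H\big[|E|\ge|d|\ \big|\ S=s\big]=\EE_H\big[2\Phi(-|d|/\tau)\ \big|\ S=s\big]
\end{equation}
and $\tau^2=\sigma_A^2/K_A+\sigma_B^2/K_B$. They express it through the Behrens--Fisher statistic, which is equivalent given $S$. For a null unit, $\PDV_i$ is uniform under $\Pi_H$.

Within the normal model, the residuals identify $H$. We need a stronger property, namely that no other prior, normal or not, has the same residual law.

\subsection{Three replicates certify normality}

Let $\omega=e^{2\pi i/3}$. The real and imaginary parts of $X_1+\omega X_2+\omega^2X_3$ are orthogonal contrasts of equal length. Rotation invariance of this variable is therefore the same as spherical symmetry of the residuals of $X_1,X_2,X_3$. It holds for every mixture of normal samples, and the converse is also true.

\begin{theo}
\label{theo:three}
Let $F$ be a random distribution on $\RR$, and let $X_1,X_2,X_3$ be iid from $F$ given $F$. If the unconditional law of $W=X_1+\omega X_2+\omega^2X_3$ is invariant under rotations of $\CC$, then $F$ is almost surely normal or a point mass.
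\end{theo}

No moments are assumed. By de Finetti's theorem, Theorem~\ref{theo:three} gives the statement about exchangeable sequences in the abstract, with zero variance allowed. The proof is in Supplement~\ref{supp:three}.

\subsection{Stability}

Data determine the residual law only approximately, so we need a quantitative version. We prove it in Supplement~\ref{supp:stable}.

\begin{theo}
\label{theo:stable}
Let $H$ be supported on $[L,U]^2$ with $0<L\le U\le M$. If $\Pi\in\cP(M)$ and $\dres(\Pi,\Pi_H)\le\delta$ for some $\delta\in(0,1/2]$, then
\[
\dtest(\Pi,\Pi_H)\le
\begin{cases}
C\{\log(1/\delta)\}^{-\gamma}&\text{if }k\ge3,\\
C\delta^{\gamma}&\text{if }k\ge6.
\end{cases}
\]
The constants $C,\gamma>0$ depend only on $K_A,K_B,L,U,M$.
\end{theo}

The improvement at six has a simple source. Three replicates give an unbiased estimate of Stein's measure of non-normality. This measure has a sign, so it can cancel across units. Six replicates give an unbiased estimate of its squared modulus, which cannot cancel.

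\section{Arbitrary noise empirical partially Bayes (ANEPB)}
\label{sec:anepb}

\subsection{Empirical partially Bayes implementation}

A general $\Pi$ need not be identified, so we do not plug in an estimate. Following \citet{berger1994}, we maximize a tail area over a confidence set. Let $\delta_n=6\{K\log(n+1)/n\}^{1/2}$ and
\[
\cC_n=\Big\{\Pi\in\cP(M):\ \sup_B\Big|\PP_\Pi[R\in B]-\frac1n\sum_{j=1}^n\mathbf 1(R_j\in B)\Big|\le\delta_n\Big\}.
\]

The size of this set decides how finely we condition on the sample variances. Let $\rho_n$ be $\delta_n$ plus the $\dtest$-diameter of $\cC_n$, and let $m=\lceil\rho_n^{-1/5}\rceil$. Cut each axis of $[0,\infty)^2$ at $1/m,2/m,\dots,m$, which gives $(m^2+1)^2$ cells. Let $B_i$ be the cell containing $S_i$, and let $\hat\pi(B)$ be the fraction of units with $S_j\in B$. The ANEPB p-value is
\begin{equation}
\label{eq:anepb}
\PAN_i=\min\bigg\{1,\ \frac1n+\frac{\delta_n+\sup_{\Pi\in\cC_n}\PP_\Pi[\,|E|\ge d,\ S\in B\,]}{\hat\pi(B)}\bigg\}\quad\text{at }d=|D_i|,\ B=B_i.
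\end{equation}
If $\cC_n$ is empty, we set $m=1$ and $\PAN_i=1$. The only input besides the data is $M$.\footnote{The suprema range over Borel subsets of Polish spaces and are therefore universally measurable.}

\begin{theo}
\label{theo:valid}
For every $n$, $\mu$, $\Pi\in\cP(M)$ and $i\in\cH_0$,
\[
\PP_\Pi[\PAN_i\le\alpha]\le\alpha\quad\text{for all }\alpha\in(0,1).
\]
\end{theo}

When the noise is normal, the maximization in \eqref{eq:anepb} loses nothing in the limit.

\begin{theo}
\label{theo:oracle}
Let $H$ be supported on $[L,U]^2$ with $0<L\le U\le M$. For $n\ge2$,
\[
\sup_\mu\max_{i\le n}\EE_H\big|\PAN_i-\PDV_i\big|\le
\begin{cases}
C(\log n)^{-\gamma}&\text{if }k\ge3,\\
Cn^{-\gamma}&\text{if }k\ge6,
\end{cases}
\]
where $C,\gamma>0$ depend only on $K_A,K_B,L,U,M$.
\end{theo}

Both theorems are proved in Supplement~\ref{supp:anepb}.

\begin{rema}[Power]
Take the setting of Theorem~\ref{theo:oracle} with $k\ge3$. Suppose that the procedure of \citet{bh1995} (BH), applied to the oracle p-values at level $\alpha'<\alpha$, makes $r$ rejections, with $r/n$ bounded away from zero in probability. All but $o_{\PP}(n)$ of these units have $\PAN_i\le\alpha'r/n+o(1)$. This is eventually below $\alpha\{r-o_{\PP}(n)\}/n$. Hence BH with ANEPB at level $\alpha$ recovers all but a vanishing fraction of the oracle's discoveries. We make no power claim for sparse signals.
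\end{rema}

\subsection{Frequency interpretation: compound p-values}
\label{sec:compound}

The prior is not needed for error control across units. With fixed noise distributions, ANEPB gives compound p-values in the sense of \citet{armstrong2022} and \citet{iwr2025}.

\begin{theo}
\label{theo:compound}
Let the $F_{iA},F_{iB}$ be fixed, with $n^{-1}\sum_i\Var(F_{iA})\le M$ and $n^{-1}\sum_i\Var(F_{iB})\le M$. Then
\[
\frac1n\sum_{i\in\cH_0}\PP[\PAN_i\le\alpha]\le\alpha\quad\text{for all }\alpha\in(0,1).
\]
Moreover, with probability at least $1-1/n$, simultaneously for all $\alpha\in(0,1)$, BH at level $\alpha$ has false discovery proportion at most $\alpha$.
\end{theo}

The proof is also in Supplement~\ref{supp:anepb}.

\section{The cost of dropping normality}
\label{sec:lower}

We now ask whether another procedure could do with fewer replicates. For a statistic $P_1\in[0,1]$ computed from the data of all $n$ units, define its excess type-I error and its distance to the oracle by
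\[
e(P_1)=\sup_{\Pi\in\cP(M)}\ \sup_{\mu:\,1\in\cH_0}\ \sup_{\alpha\in[0,1]}\{\PP_\Pi[P_1\le\alpha]-\alpha\},\qquad
\Delta_H(P_1)=\sup_\mu\EE_H\big|P_1-\PDV_1\big|.
\]
The cost of dropping normality is
\[
r_n(H)=\inf_{P_1}\max\{e(P_1),\Delta_H(P_1)\}.
\]
The infimum allows $P_1$ to be randomized, to be only approximately valid, and to depend on $H$. ANEPB uses none of these freedoms.

\begin{theo}
\label{theo:main}
Let $0<L<U\le M$. Let $H$ be supported on $[L,U]^2$, with a density that is bounded and bounded away from zero there. There are $c,C,\gamma>0$ such that, for all large $n$:
\begin{enumerate}
\item[(a)] if $k=2$, then $r_n(H)\ge c$;
\item[(b)] if $k=3$, then $c(\log n)^{-1}\le r_n(H)\le C(\log n)^{-\gamma}$;
\item[(c)] if $k\in\{4,5\}$, then $c(\log n)^{-2}\le r_n(H)\le C(\log n)^{-\gamma}$;
\item[(d)] if $k\ge6$, then $cn^{-1}\le r_n(H)\le Cn^{-\gamma}$.
\end{enumerate}
In particular, $r_n(H)\to0$ if and only if $k\ge3$, and the convergence is polynomially fast if and only if $k\ge6$.
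\end{theo}

The upper bounds follow from Theorems~\ref{theo:valid} and~\ref{theo:oracle}. We prove the lower bounds in Supplement~\ref{supp:lower}.

For (b) and (c), we construct a formal population whose residual law is exactly that of a normal population. Its cumulant generating functions are polynomials of degree above two, so by a theorem of \citet{marcinkiewicz1939} they do not belong to probability distributions. They fail to do so only by an exponentially small amount. After this defect is repaired, exponentially many units are needed to notice the difference.

\begin{rema}[Design]
Only the smaller sample determines the regime. The macrophage study analyzed by \citet{ling2025} has three controls and nine treated samples, a design in regime (b). Six and six would be in regime (d). The lower bounds are not caused by heavy tails: the noise distributions in their proofs have uniformly bounded exponential moments and variances at most $U$.
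\end{rema}

\section{Further related work}

Partially Bayes p-values for two means go back to \citet{brown1967}. Their empirical version underlies limma \citep{smyth2004} and was analyzed by \citet{sen2025}. For a single pair of normal samples, \citet{taraldsen2026} proves that the Behrens--Fisher solution is valid.

The closest statistical papers relax normality in other ways. \citet{ma2025} formulate partially Bayes p-values with the noise distribution as nuisance parameter. In their model the units share one symmetric shape up to scale, and frequentist calibration is asymptotic. \citet{roquain2026} obtain finite-sample false discovery rate control together with oracle power under limma's model, in a sparse regime that we do not treat. They require invariance of the null distribution under a group, such as sign flips or permutations. Equality of means in \eqref{eq:model} implies neither of these invariances. Another line of work allows general noise but lets the number of replicates grow \citep{fan2007}. Unit-specific nonparametric noise with fixed replication appears in \citet{aurora2023}, for estimation. Our confidence set for the prior is an instance of the $F$-localization of \citet{wager2022}.

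\citet{smith1981} characterized mixtures of iid normal sequences by centred spherical symmetry of \emph{every} initial segment, following Schoenberg and Freedman in the uncentred case. Theorem~\ref{theo:three} needs exchangeability and one segment of length three. Related sphericity conditions for sequences are studied by \citet{berman1980} and \citet{bryc1995}. For a non-random $F$, characterizations through residuals or isotropy are classical \citep{klr1973,letac1981}. \citet{vandermeulen2019} determine how many replicates identify a finite mixture of arbitrary distributions. In their setting the required number can grow with the number of components, and there are no unknown shifts.

Two of our tools are borrowed. The differential equation used for six replicates is the characteristic function form of Stein's method \citep{tikhomirov1980}. Deducing approximate normality from a zero-free disc is the idea behind quantitative versions of Marcinkiewicz's theorem; see \citet{eremenko2021} and the work of Michelen and Sahasrabudhe discussed there.

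\appendix
\setcounter{equation}{0}
\setcounter{prop}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theprop}{S\arabic{prop}}

\section{Proof of Theorem~\ref{theo:three}}
\label{supp:three}

We first set up notation that is also used in Supplement~\ref{supp:stable}. Fix $a>0$. For a distribution $F$ and $\theta\in\RR$, define the entire function
\[
J_\theta(z)=\int e^{-a(x-\theta)^2+z(x-\theta)}\dd F(x),\qquad |J_\theta(z)|\le e^{|z|^2/(4a)}.
\]
Let $F_\theta$ be the probability distribution proportional to $e^{-a(x-\theta)^2}\dd F(x)$. Then $J_\theta/J_\theta(0)$ is the moment generating function of $X-\theta$ under $F_\theta$.

The product below is unchanged when $z$ is replaced by $\omega z$. It therefore defines an entire function $G_\theta$ through
\begin{equation}
\label{eq:G}
G_\theta(z^3)=J_\theta(\sqrt a\,z)\,J_\theta(\sqrt a\,\omega z)\,J_\theta(\sqrt a\,\omega^2z),\qquad |G_\theta(w)|\le\exp(|w|^{2/3}).
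\end{equation}
For real $z$, the first factor is positive and the other two are complex conjugates. Hence
\begin{equation}
\label{eq:positive}
G_\theta(w)\ge0\quad\text{for all }w\in\RR.
\end{equation}

We have $\sum_{j\le3}(X_j-\theta)^2=\frac23|W|^2+3(\bar X-\theta)^2$ and $1+\omega+\omega^2=0$. So for real $x$, Fubini's theorem gives
\begin{equation}
\label{eq:mean}
\EE\int_\RR G_\theta(x^3)\dd\theta=\Big(\frac{\pi}{3a}\Big)^{1/2}\,\EE\exp\Big\{-\frac{2a}3|W|^2+\sqrt a\,xW\Big\}.
\end{equation}
The integrand on the right is bounded. The average of $e^{\sqrt a\,xW}$ over any circle centred at zero is one. Thus, if $W$ is rotation invariant, the expectation on the right lies in $(0,1]$.

\begin{proof}[Proof of Theorem~\ref{theo:three}]
Take $a=1$. By \eqref{eq:positive}, \eqref{eq:mean} and Tonelli's theorem, for almost every $F$ there is a $\theta$ with
\[
A=\int_\RR\frac{G_\theta(w)}{1+w^2}\dd w<\infty.
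\]
Fix such a pair, and put $I(w)=\int_0^wG_\theta$. On the real line, $|I(w)|\le A(1+w^2)$.

The function $I(w)/(w+i)^2$ is analytic in the closed upper half-plane and bounded on its boundary. By \eqref{eq:G} it has order at most $2/3<1$. By the Phragm\'en--Lindel\"of principle it is bounded. Conjugation gives the corresponding bound in the lower half-plane, so $I$ is a polynomial of degree at most two. Thus $G_\theta$ is affine, and by \eqref{eq:positive} it equals the constant $J_\theta(0)^3>0$.

It follows that $J_\theta$ has no zeros. Its order is at most two, so by Hadamard's theorem it is the exponential of a polynomial of degree at most two. Hence $F_\theta$ is normal or a point mass. Consequently $F$ is a point mass, or it has a density that is the exponential of a polynomial of degree at most two. In the second case it is normal.
\end{proof}

\section{Proof of Theorem~\ref{theo:stable}}
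\label{supp:stable}

In this section and the next, $c,C>0$ depend only on $K_A,K_B,L,U,M$ and may change from line to line. We may assume that $\delta$ is small. If $g$ is a Schwartz function of $q$ coordinates of $R$, integration by parts against the distribution functions gives
\begin{equation}
\label{eq:parts}
|\EE_\Pi g-\EE_Hg|\le\delta\,\|\partial_1\cdots\partial_q g\|_1 .
\end{equation}
We write $\varphi_F$ for the characteristic function of $F$.

\begin{lemm}
\label{lemm:nearnormal}
Let $F$ be $F_A$ or $F_B$. There is a random variable $V\ge0$, defined jointly with $F$, such that
\begin{equation}
\label{eq:nearnormal}
\EE_\Pi\big|\varphi_F(t)-e^{-Vt^2/2}\big|\le C\sqrt a\,(1+|t|)^C\quad\text{for all }t\in\RR.
\end{equation}
If $k\ge3$, one may take $a=\{\log(1/\delta)\}^{-1/14}$. If $k\ge6$, one may take $a=\delta^{c}$ for some $c\in(0,1/2]$.
\end{lemm}

\begin{proof}
\emph{Reduction to $F_\theta$.} Let $\theta$ be uniform on $[0,1]$ and independent of $F$. Let $m_\theta$, $v_\theta$ and $\varphi_\theta$ be the mean, variance and characteristic function of $F_\theta$. Put $\sigma^2=\Var(F)$. The event $\mathcal O=\{\sigma^2\le a^{-1/2}\}$ fails with probability at most $M\sqrt a$. On $\mathcal O$,
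\[
1-J_\theta(0)\le a(\sigma^2+1)\le2\sqrt a\le\tfrac12 .
\]
Since $F\ge J_\theta(0)F_\theta$ as measures, this gives $|\varphi_F-\varphi_\theta|\le4\sqrt a$. Since $F$ has mean zero and $(1-e^{-y})^2\le y$ for $y\ge0$, the Cauchy--Schwarz inequality gives $|m_\theta|\le2\sqrt a(\sigma^2+1)$. With $V=v_\theta$, it therefore suffices to prove
\begin{equation}
\label{eq:goal}
\EE_\Pi\Big[\mathbf 1_{\mathcal O}\,\big|e^{-im_\theta t}\varphi_\theta(t)-e^{-v_\theta t^2/2}\big|\Big]\le C\sqrt a\,(1+|t|)^C.
\end{equation}

\emph{Three replicates.} The integrand on the right of \eqref{eq:mean} is a Schwartz function of two residuals. The norm in \eqref{eq:parts} is invariant under dilations, so for this function it is at most $Ce^{Cx^2}$, whatever $a$ is. Under $\Pi_H$, the variable $W$ is rotation invariant. Put $\ell=c\{\log(1/\delta)\}^{1/2}$ with $c$ small. Then \eqref{eq:positive}, \eqref{eq:mean} and \eqref{eq:parts} give
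\[
\EE_\Pi G_\theta(w)\le Ca^{-1/2}\quad\text{for real }|w|\le\ell^3.
\]
By Markov's inequality, outside an event of probability at most $C\sqrt a$,
\begin{equation}
\label{eq:markov}
\int_{-\ell^2}^{\ell^2}\frac{G_\theta(\ell u)}{1+u^2}\dd u\le\frac1a .
\end{equation}

Suppose that $\mathcal O$ and \eqref{eq:markov} hold. Let $I(u)=\int_0^uG_\theta(\ell u')\dd u'$, and consider $I(u)/(u+i)^2$ on the upper half-disc of radius $\ell^2$. Its modulus is at most $1/a$ on the diameter. By \eqref{eq:G}, it is at most $\ell^2e^{\ell^2}$ on the arc. The harmonic measure of the arc at $u$ is
\[
\frac2\pi\arg\frac{\ell^2+u}{\ell^2-u},
\]
which is at most $C/\ell^2$ for $|u|\le2$. The maximum principle for the logarithm of the modulus, together with conjugation, gives $|I(u)|\le C/a$ for all complex $|u|\le2$.

Cauchy's estimate now gives $|G_\theta(\ell u)-G_\theta(0)|\le C|u|/a$ for $|u|\le1$. Since $G_\theta(0)\ge1/8$, the function $G_\theta$ has no zero with $|w|\le ca\ell$. Our choice of $a$ makes $\ell$ a constant multiple of $a^{-7}$. Hence $J_\theta$ has no zero in the closed disc of radius
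\[
\rho=\sqrt a\,(ca\ell)^{1/3}\ge c'a^{-3/2}\ge1 .
\]

On this disc, $\log\{J_\theta/J_\theta(0)\}$ is analytic and vanishes at zero. Its real part is at most $\rho^2/(4a)+\log2\le\rho^2/a$. By Carath\'eodory's inequality, its $j$-th Taylor coefficient has modulus at most $2\rho^{2-j}/a$. So for real $|t|\le\rho/2$,
\[
e^{-im_\theta t}\varphi_\theta(t)=e^{-v_\theta t^2/2+\epsilon(t)},\qquad|\epsilon(t)|\le\frac{4|t|^3}{a\rho}\le C\sqrt a\,|t|^3 .
\]
The difference in \eqref{eq:goal} is then at most $\min\{2,e^{|\epsilon(t)|}-1\}\le C\sqrt a|t|^3$. For $|t|>\rho/2$ this bound is trivial. This proves \eqref{eq:goal}.

\emph{Six replicates.} Define
\[
g_t(x_1,x_2,x_3)=e^{itx_1}\{i(x_1-x_2)+t(x_2-x_3)^2/2\}.
\]
Its expectation under three independent draws from $F_\theta$ is
\[
A_\theta(t)=\varphi_\theta'(t)-im_\theta\varphi_\theta(t)+v_\theta t\varphi_\theta(t).
\]
If $F$ is normal, then so is $F_\theta$, and $A_\theta=0$. For six draws from $F$ with mean $\bar X$,
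\begin{multline*}
\int_\RR J_\theta(0)^6|A_\theta(t)|^2\dd\theta\\
=\Big(\frac\pi{6a}\Big)^{1/2}\EE_F\Big[e^{-a\sum_{j\le6}(X_j-\bar X)^2}g_t(X_1,X_2,X_3)\,\overline{g_t(X_4,X_5,X_6)}\Big].
\end{multline*}
The function in brackets is invariant under a common shift. It is a Schwartz function of five residuals, and its norm in \eqref{eq:parts} is at most $Ca^{-C}(1+|t|)^C$. Its expectation under $\Pi_H$ is zero. Therefore
\[
\EE_\Pi\big[\mathbf 1_{\mathcal O}|A_\theta(t)|^2\big]\le C\delta a^{-C}(1+|t|)^C\le Ca(1+|t|)^C,
\]
provided $a=\delta^c$ with $c$ small. Solving the differential equation that defines $A_\theta$ gives
\[
e^{-im_\theta t}\varphi_\theta(t)-e^{-v_\theta t^2/2}=\int_0^te^{-v_\theta(t^2-u^2)/2}e^{-im_\theta u}A_\theta(u)\dd u.
\]
Now \eqref{eq:goal} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:stable}]
Let $\Psi_\Pi(t,s)$ be the characteristic function of the error vector $(\xi,\zeta)\in\RR^{K_A}\times\RR^{K_B}$. Write $\approx$ for equality up to $C\sqrt a(1+|t|+|s|)^C$. Replacing one factor at a time by means of Lemma~\ref{lemm:nearnormal} gives
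\[
\Psi_\Pi(t,s)\approx\EE\exp\{-(V_A|t|^2+V_B|s|^2)/2\}.
\]
The right side depends only on $|t|$ and $|s|$. So $\Psi_\Pi(t,s)\approx\Psi_\Pi(t',s')$, where $t'=|t|(1,-1,0,\dots,0)/\sqrt2$ and $s'$ is defined in the same way.

The value $\Psi_\Pi(t',s')$ is the expectation of a complex exponential in two residuals $x,y$. Multiplying this exponential by $e^{-a(x^2+y^2)}$ changes its expectation by at most $4aM$, under either prior. Then \eqref{eq:parts} applies with norm at most $Ca^{-1}(1+|t|+|s|)^2$. Since $\delta\le a^2$, we conclude that
\begin{equation}
\label{eq:cf}
\Psi_\Pi(t,s)\approx\Psi_\Pi(t',s')\approx\Psi_{\Pi_H}(t',s')=\Psi_{\Pi_H}(t,s).
\end{equation}

It remains to smooth. Let $\mathcal A\subset\RR^K$ be the event $\{(|E|,S)\in B\}$ for a box $B$, or its complement, and let $h\in(0,1)$. The variables $|E|,\hat\sigma_A,\hat\sigma_B$ are Lipschitz functions of the errors and have bounded densities under $\Pi_H$. So the $2h$-neighbourhood of $\mathcal A$ has $\PP_H$-probability at most $\PP_H[\mathcal A]+Ch$. Under $\Pi$, the error vector has norm above $1/h$ with probability at most $Ch^2$.

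Take the indicator of the $h$-neighbourhood of $\mathcal A\cap\{|x|\le1/h\}$, and convolve it with a smooth bump of radius $h$. The resulting function $g$ satisfies $\int|\hat g(u)|(1+|u|)^C\dd u\le Ch^{-C'}$. Fourier inversion and \eqref{eq:cf} yield
\[
\PP_\Pi[\mathcal A]\le\PP_H[\mathcal A]+Ch+C\sqrt a\,h^{-C'}.
\]
Choose $h=a^{1/(2C'+2)}$ and insert the values of $a$ from Lemma~\ref{lemm:nearnormal}.
\end{proof}

\section{Proofs for properties of ANEPB in Section~\ref{sec:anepb}}
\label{supp:anepb}

We treat random and fixed noise distributions together. In the fixed case, let $\Pi$ be the empirical distribution of the pairs $(F_{iA},F_{iB})$. In both cases $\Pi\in\cP(M)$, the vectors $(R_i,|E_i|,S_i)\in\RR^{K+1}$ are independent, and their average law is the law under $\Pi$. Let $\Omega_n$ be the event that their empirical law is within $\delta_n$ of this average law on every box.

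Boxes pick out at most $(n+1)^{2K+2}$ subsets of $n$ points. By symmetrization and the maximal inequality for finitely many sub-Gaussian variables, the largest deviation has expectation at most $2\{2(2K+3)\log(n+1)/n\}^{1/2}$. By the bounded differences inequality, it exceeds its expectation by more than $\{\log n/(2n)\}^{1/2}$ with probability at most $1/n$. These inequalities need only independence \citep{blm2013}. Since $K\ge4$, the two terms sum to at most $\delta_n$. Hence $\PP[\Omega_n]\ge1-1/n$, and $\Pi\in\cC_n$ on $\Omega_n$.

\subsection{Proof of Theorems~\ref{theo:valid} and~\ref{theo:compound}}

\begin{proof}
Consider the unobserved ranks
\[
\mathring P_i=\frac{\#\{j:S_j\in B_i,\ |E_j|\ge|E_i|\}}{\#\{j:S_j\in B_i\}} .
\]
Counting within each cell shows that $\#\{i:\mathring P_i\le t\}\le nt$ for all $t\ge0$. For $i\in\cH_0$ we have $D_i=E_i$. So on $\Omega_n$, definition \eqref{eq:anepb} gives $\PAN_i\ge\min\{1,\mathring P_i+1/n\}$. Also $\PAN_i\ge1/n$ always, so we only need to consider $\alpha\in[1/n,1)$.

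With random noise distributions the $\mathring P_i$ are exchangeable, because the cells depend symmetrically on the residuals. Thus $\PP[\mathring P_i\le t]\le t$, and
\[
\PP_\Pi[\PAN_i\le\alpha]\le\PP[\mathring P_i\le\alpha-1/n]+\PP[\Omega_n^c]\le\alpha .
\]

With fixed noise distributions, $\#\{i\in\cH_0:\PAN_i\le\alpha\}\le n\alpha-1$ on $\Omega_n$. Taking expectations gives the compound property. If BH makes $r\ge1$ rejections, its threshold is $\alpha r/n$. On $\Omega_n$, at most $\alpha r$ of these rejections are null.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:oracle}}

\begin{proof}
We may assume that $n$ is large. Write $\PAN_i=\hat p(|D_i|,S_i)$, where the function $\hat p$ depends only on the residuals, and put
\[
T_i=\sup_{d\ge0}|\hat p(d,S_i)-\PDVF(d,S_i;H)|.
\]
The $T_i$ are exchangeable and do not depend on $\mu$. It suffices to bound their average on $\Omega_n$.

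On $\Omega_n$ we have $\Pi_H\in\cC_n$. So the numerator in \eqref{eq:anepb} is within $\rho_n$ of $\PP_H[|E|\ge d,S\in B]$, and the denominator is within $\delta_n$ of $\PP_H[S\in B]$. For $s$ in an occupied cell $B$, this gives
\[
\big|\hat p(d,s)-\PP_H[\,|E|\ge d\mid S\in B\,]\big|\le\frac1n+\frac{2\rho_n}{\hat\pi(B)} .
\]

The derivative of \eqref{eq:oracle} in the first coordinate of $s$ is the posterior covariance of $2\Phi(-|d|/\tau)$ and $-(K_A-1)/(2\sigma_A^2)$. It is bounded, and so is the derivative in the second coordinate. Thus \eqref{eq:oracle} varies by at most $C/m$ over a bounded cell. By Markov's inequality, the fraction of units in unbounded cells is at most $2U/m+2\delta_n$. Summing over cells,
\[
\frac1n\sum_{i=1}^nT_i\le\frac1n+2(m^2+1)^2\rho_n+\frac Cm+2\delta_n\le C\rho_n^{1/5}.
\]
Finally, on $\Omega_n$ every $\Pi\in\cC_n$ has $\dres(\Pi,\Pi_H)\le2\delta_n$. Theorem~\ref{theo:stable} then bounds $\rho_n$ by a constant times a negative power of $\log n$ if $k\ge3$, and of $n$ if $k\ge6$.
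\end{proof}

\section{Proof of the lower bounds in Theorem~\ref{theo:main}}
\label{supp:lower}

By symmetry, assume $K_A=k$. Constants may now depend on $H$. Let $q_\Pi$ be the density of the error vector $(\xi,\zeta)$ under $\Pi$, and let $q_H$ be its density under $\Pi_H$. Fix a smooth probability density $h$ with compact support in $(L,U)$. Let $q_0$ be the error density under the normal prior with variance density $h\otimes h$, and let $\Lambda(t,s)$ be its characteristic function.

Call a real polynomial $\Theta$ on $\RR^{K_A}$ \emph{admissible} if it is homogeneous of positive even degree and $\Theta(1,\dots,1)>0$. Put $g_\Theta=\Theta(-\partial_\xi)q_0$. This function has Fourier transform $\Theta(it)\Lambda(t,s)$.

\subsection{Perturbations that inflate the type-I error}

\begin{lemm}
\label{lemm:tail}
If $\Theta$ is admissible, there is $\alpha_0\in(0,1)$ such that $\psi(p)=(\alpha_0-p)_+$ satisfies
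\[
\kappa_\Theta:=\int\psi\big(\PDVF(E,S;H)\big)\,g_\Theta>0 .
\]
\end{lemm}

\begin{proof}
Since $\psi(p)=\int_0^{\alpha_0}\mathbf 1(p\le\alpha)\dd\alpha$, it suffices to show that $g_\Theta$ has positive integral over the oracle's rejection region for all small $\alpha$. This region has the form $\{|E|\ge x_\alpha(S)\}$. Let $\tau_*^2=U/K_A+U/K_B$ and $x=\tau_*\Phi^{-1}(1-\alpha/2)$. We claim that, for each $\eta\in(0,1/4)$ and all small $\alpha$,
\begin{equation}
\label{eq:threshold}
(1-2\eta)x\le x_\alpha(s)\le x\quad\text{for all }s.
\end{equation}

The upper bound holds because $\tau\le\tau_*$. For the lower bound, consider the posterior density of the variances given $S=s$. Up to a factor bounded above and below, it is proportional to
\[
\exp\{-(K_A-1)s_A/(2\sigma_A^2)\}\,\exp\{-(K_B-1)s_B/(2\sigma_B^2)\}.
\]
This is a product of increasing functions. So each square with upper right corner $(U,U)$ has posterior mass bounded below, uniformly in $s$. Hence $\PDVF(d,s;H)\ge c_\eta\Phi(-|d|/\{(1-\eta)\tau_*\})$, which gives \eqref{eq:threshold}.

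Now condition on variances $v,v'$ in the support of $h$. The bounds below are uniform in them. Applying $\Theta(-\partial_\xi)$ to the normal density multiplies it by a polynomial with leading part $v^{-p}\Theta(\xi)$, where $p=\deg\Theta$. Let $Q(E,R)$ be the conditional expectation of this polynomial given $(E,R)$.

The variables $E$ and $R$ are independent. The mean of the $\xi_j$ equals $\beta E$ plus a normal variable independent of $(E,R)$, where $\beta=v/(K_A\tau^2)$. So $Q$ is a polynomial of degree $p$ whose coefficient of $E^p$ is $(\beta/v)^p\Theta(1,\dots,1)>0$. By Young's inequality,
\[
Q(E,R)\ge cE^p-C(1+|R|^p).
\]

Choose $\lambda>0$ so small that $Q\ge1$ on $\{|E|\ge x/2,\ |R|\le\lambda x\}$ for large $x$. By \eqref{eq:threshold}, the expectation of $Q$ over the rejection region is at least
\[
\PP[|E|\ge x]\,\PP[|R|\le\lambda x]-C\,\PP[|E|\ge(1-2\eta)x]\;\EE\big[(1+|R|^p)\mathbf 1(|R|>\lambda x)\big].
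\]
For large $x$, the last expectation is at most $e^{-c_1x^2}$, with $c_1>0$ independent of $\eta$. The ratio of the two tail probabilities of $E$ is at most $Ce^{2\eta x^2/\tau^2}$. If $2\eta/\tau^2\le c_1/2$, the display is positive for large $x$. Integrating over $v,v'$ finishes the proof.
\end{proof}

\subsection{Polynomials as approximate cumulant generating functions}

\begin{lemm}
\label{lemm:saddle}
Let $\mathcal G$ be a compact set of real polynomials of bounded degree on $\RR^d$. Suppose each $\Gamma\in\mathcal G$ has $\Gamma(0)=0$, $\nabla\Gamma(0)=0$ and $\nabla^2\Gamma(0)$ positive definite. For each $\eta>0$ there is $c>0$ with the following property. For all large $N$ and all $\Gamma\in\mathcal G$, there is a mean-zero random vector $X$ with $|X|\le\eta N$ and
\[
\big|\EE e^{u\cdot X}-e^{N\Gamma(u)}\big|\le e^{-cN}\quad\text{for all }u\in\CC^d\text{ with }|u|\le c.
\]
Its law depends measurably on $\Gamma$.
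\end{lemm}

\begin{proof}
All bounds are uniform over $\mathcal G$. Choose $\rho,\lambda,C_0>0$ such that, for real $|\theta|,|y|\le2\rho$,
\[
|\Gamma(\theta)|\le C_0|\theta|^2,\qquad\operatorname{Re}\Gamma(\theta+iy)\le\Gamma(\theta)-\lambda|y|^2 .
\]
We may assume that $\eta$ is small relative to these constants. Let $\chi:\RR^d\to[0,1]$ be smooth and even, equal to one on $|y|\le\rho$, and supported on $|y|\le2\rho$. Define the real functions
\[
f_\theta(x)=(2\pi)^{-d}\int\chi(y)\exp\{N\Gamma(\theta+iy)-(\theta+iy)\cdot x\}\dd y .
\]
By Fourier inversion,
\begin{equation}
\label{eq:inversion}
\int e^{(\theta+iy)\cdot x}f_\theta(x)\dd x=e^{N\Gamma(\theta+iy)}\quad\text{for }|y|\le\rho.
\end{equation}
On the exponential, $\partial_\theta=-i\partial_y$. Integration by parts moves this derivative onto $\chi$, whose gradient vanishes for $|y|<\rho$. Therefore
\begin{equation}
\label{eq:shift}
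|f_\theta(x)|\le Ce^{N\Gamma(\theta)-\theta\cdot x},\qquad|\nabla_\theta f_\theta(x)|\le Ce^{N\Gamma(\theta)-\theta\cdot x-\lambda\rho^2N}.
\end{equation}

\emph{Positivity on $|x|\le\eta N$.} By the inverse function theorem, there is $\theta_x$ with $\nabla\Gamma(\theta_x)=x/N$ and $|\theta_x|\le C_1\eta$. Rescaling $y$ by $\sqrt N$ and using dominated convergence gives
\[
f_{\theta_x}(x)=\frac{e^{N\Gamma(\theta_x)-\theta_x\cdot x}\,\{1+o(1)\}}{(2\pi N)^{d/2}\{\det\nabla^2\Gamma(\theta_x)\}^{1/2}}\ge e^{-C\eta^2N}.
\]
For small $\eta$ and large $N$, \eqref{eq:shift} gives
\begin{equation}
\label{eq:close}
|f_\theta(x)-f_0(x)|\le e^{-\lambda\rho^2N/2}\quad\text{for }|\theta|\le C_1\eta,\ |x|\le\eta N.
\end{equation}
These two displays show that $f_0>0$ on the ball $|x|\le\eta N$.

\emph{Tails.} Let $|x|>\eta N$, put $\epsilon=\eta/(8C_0)$, and let $|\theta|\le c\le\epsilon$. Apply \eqref{eq:shift} along the segment from $\theta$ to $\theta+\epsilon x/|x|$. On this segment $N\Gamma\le4C_0\epsilon^2N=\epsilon\eta N/2$. Hence
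\[
e^{\theta\cdot x}|f_\theta(x)|\le Ce^{-\epsilon\eta N/2}+Ce^{-\lambda\rho^2N/2}\le Ce^{-c_1N},
\]
with $c_1>0$ independent of $c$. Repeated integration by parts in $y$ bounds the same quantity by $C(N/|x|)^{2d+2}e^{C_0c^2N}$. The geometric mean of the two bounds is integrable over $|x|>\eta N$. For small $c$, its integral is $O(e^{-c_1N/4})$.

\emph{Conclusion.} Combining the tail bound with \eqref{eq:inversion} and \eqref{eq:close} gives
\[
\int_{|x|\le\eta N}e^{u\cdot x}f_0(x)\dd x=e^{N\Gamma(u)}+O(e^{-c_2N})
\]
on a fixed complex neighbourhood of zero, for some $c_2>0$. So $f_0$ restricted to the ball has mass $1+O(e^{-c_2N})$. By Cauchy's estimate, its first moment is $O(e^{-c_2N})$. Normalize and centre it. Since $|e^{N\Gamma(u)}|\le e^{C_0c^2N}$ for $|u|\le c$, the stated approximation holds after decreasing $c$. Centring moves the support by $o(1)$, which is harmless because $\eta$ was arbitrary.
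\end{proof}

\subsection{Populations with nearly normal residuals}

\begin{lemm}
\label{lemm:prior}
Let $\varepsilon_N=N^{-1}$ if $K_A=3$, and $\varepsilon_N=N^{-2}$ if $K_A\in\{4,5\}$. There are an admissible $\Theta$, constants $b,c>0$, and priors $\Pi_N\in\cP(M)$ for large $N$, such that:
\begin{enumerate}
\item[(i)] the laws of $R$ under $\Pi_N$ and $\Pi_H$ are within $e^{-cN}$ in total variation;
\item[(ii)] $\|q_{\Pi_N}-q_H-b\varepsilon_Ng_\Theta\|_1=o(\varepsilon_N)$.
\end{enumerate}
\end{lemm}

\begin{proof}
\emph{An identity.} For $w\in\CC^{K_A}$ put $y_r(w)=\sum_jw_j^r/r$. We find a list $y$ of these power sums, a polynomial $\Gamma$ as in Lemma~\ref{lemm:saddle}, and a polynomial $g(z)=O(z^4)$, such that
\begin{equation}
\label{eq:Xi}
\Xi(w):=\Gamma(y(w))-y_2(w)^2-\sum_jg(w_j)\quad\text{vanishes when }\sum_jw_j=0 .
\end{equation}
We then let $\Theta$ be the homogeneous part of $\Xi$ of lowest degree.

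For $K_A=3$, take $y=y_2$, $\Gamma=2y_2^2$ and $g(z)=z^4/2$. Then $\Xi=\Theta=y_2^2-2y_4$. Condition \eqref{eq:Xi} is the identity \eqref{eq:confound}, and $\Theta(1,1,1)=3/4$.

For $K_A=5$, take $y=(y_2,y_3,y_4,y_5)$. The case $K_A=4$ follows by setting $w_5=0$. The series $\exp(-\sum_ry_rx^r)=\prod_j(1-w_jx)$ has no term of degree above five in $x$. When $y_1=0$, this expresses each $y_r$ with $r\ge6$ as a polynomial in $y$ that is homogeneous of degree $r$ in $w$. In particular,
\[
y_6=y_2y_4+\tfrac12y_3^2-\tfrac16y_2^3,\qquad y_8=y_3y_5+\tfrac12y_4^2+O(|y|^3),\qquad y_{10}=\tfrac12y_5^2+O(|y|^3).
\]
Take $g(z)=z^6/6+z^8/8+z^{10}/5$, so that $\sum_jg(w_j)=y_6+y_8+2y_{10}$. Let $\Gamma(y)$ be $y_2^2+y_6+y_8+2y_{10}$, with these three polynomials substituted. Then \eqref{eq:Xi} holds. The quadratic part of $\Gamma$ is
\[
(y_2^2+y_2y_4+\tfrac12y_4^2)+(\tfrac12y_3^2+y_3y_5+y_5^2),
\]
which is positive definite. The polynomial $\Xi$ has homogeneous parts of degrees $6$, $8$ and $10$, and
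\[
\Theta=y_2y_4+\tfrac12y_3^2-\tfrac16y_2^3-y_6 .
\]
Its value at $(1,\dots,1)$ is $8/9$ for $K_A=4$ and $155/144$ for $K_A=5$. So $\Theta$ is admissible in all three cases.

\emph{The priors.} Fix $\eta<L/4$ smaller than the distance from the support of $h$ to $\{L,U\}$. Draw $X=(X_r)$ from the law that Lemma~\ref{lemm:saddle} gives for $\Gamma$, with $r$ ranging over the indices in $y$. The polynomials
\[
\Gamma_X(z)=\frac L4z^2+\sum_r\frac{X_r}{N}\,\frac{z^r}{r}-g(z),\qquad|X|\le\eta N,
\]
lie in a fixed compact set to which Lemma~\ref{lemm:saddle} applies with $d=1$. Given $X$, let $T$ have the law that the lemma gives for $\Gamma_X$.

Draw $v,v'$ independently from $h$. Let $F_A$ be the conditional law of $T/\sqrt N$ convolved with $\mathrm N(0,v-L/2)$, and let $F_B=\mathrm N(0,v')$. Call the resulting prior $\Pi_N'$. Then $F_A$ has mean zero. By Cauchy's estimate, its variance is $v+X_2/N+o(1)\le U$. Taking $u=\pm N^{-1/2}$ in the lemma shows that $\int e^{|x|}\dd F_A(x)\le C$.

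Let $H_N$ be the law of $(v+Z,v')$, where $Z$ is an independent $\mathrm N(0,2/N)$ variable conditioned on $|Z|\le\eta$. It is supported in $[L,U]^2$ and has density at most $\|h\|_\infty^2$. For a fixed small $b>0$ we therefore have $bH_N\le H$, and so
\[
\Pi_N=\Pi_H+b\,(\Pi_N'-\Pi_{H_N})\in\cP(M).
\]

\emph{Characteristic functions.} Let $|t|\le c_0\sqrt N$ and $w=it/\sqrt N$. Apply Lemma~\ref{lemm:saddle} first to each of the $K_A$ conditionally independent copies of $T$, and then to $X$. Every factor involved is at most $Ce^{Cc_0^2N}$ in modulus. So if $c_0$ is small, all the errors remain exponentially small, and
\begin{align*}
\EE\prod_j\EE[e^{w_jT}\mid X]
&=e^{-L|t|^2/4-N\sum_jg(w_j)}\,\EE e^{X\cdot y(w)}+O(e^{-cN})\\
&=\exp\{-L|t|^2/4+|t|^4/(4N)+N\Xi(w)\}+O(e^{-cN}).
\end{align*}
Here we used $Ny_2(w)^2=|t|^4/(4N)$. A Gaussian tail bound likewise gives $\EE e^{-Z|t|^2/2}=e^{|t|^4/(4N)}+O(e^{-cN})$.

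Put $\phi(t,s)=e^{-L(|t|^2+|s|^2)/4}$. For $|t|\le c_0\sqrt N$, the Fourier transform of $q_{\Pi_N}-q_H$ therefore equals
\begin{equation}
\label{eq:difference}
b\,\Lambda(t,s)\,e^{|t|^4/(4N)}\big\{e^{N\Xi(it/\sqrt N)}-1\big\}+O(e^{-cN})\,\phi(t,s).
\end{equation}
For $|t|>c_0\sqrt N$ its modulus is at most $2\phi(t,s)$, because of the Gaussian components of the noise.

We pass to $L^1$ bounds as follows. If $f$ is a function on $\RR^d$ with $\int e^{\|x\|_\infty/2}|f|\le C$, then Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:L1}
\|f\|_1\le C\big(r^{d/2}\|\hat f\|_2+e^{-r/2}\big)\quad\text{for all }r>0.
\end{equation}

The characteristic function of $R$ is obtained by restricting to $\sum_jt_j=\sum_js_j=0$. There the first term of \eqref{eq:difference} vanishes, by \eqref{eq:Xi}. So the two characteristic functions of $R$ are exponentially close in $L^2$, and \eqref{eq:L1} with $r=N$ proves (i).

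For (ii), note that $N\Xi(it/\sqrt N)=\varepsilon_N\Theta(it)+O(\varepsilon_NN^{-1}(1+|t|)^{10})$. If $c_0$ is small, then also $|N\Xi(it/\sqrt N)|+|t|^4/(4N)\le L|t|^2/4$ for $|t|\le c_0\sqrt N$. Since $\Lambda\le\phi^2$, Taylor expansion shows that \eqref{eq:difference} equals
\[
b\varepsilon_N\Theta(it)\Lambda(t,s)+O(\varepsilon_N/N)(1+|t|)^{C}\phi(t,s).
\]
Thus the function in (ii) has a Fourier transform of $L^2$ norm $O(\varepsilon_N/N)$. Apply \eqref{eq:L1} with $r=(\log N)^2$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}, lower bounds]
Let $P_1$ satisfy $\max\{e(P_1),\Delta_H(P_1)\}\le r_n$, and set $\mu_{1A}=\mu_{1B}=0$. For an admissible $\Theta$, take $\psi$ from Lemma~\ref{lemm:tail}. For every $\Pi\in\cP(M)$,
\[
\EE_\Pi\psi(P_1)=\int_0^{\alpha_0}\PP_\Pi[P_1\le\alpha]\dd\alpha\le\frac{\alpha_0^2}2+r_n .
\]
Also $\EE_H\psi(\PDV_1)=\alpha_0^2/2$, and $\psi$ is $1$-Lipschitz. Therefore
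\begin{equation}
\label{eq:key}
\int\psi\big(\PDVF(E,S;H)\big)\,(q_\Pi-q_H)\le r_n+\EE_\Pi|P_1-\PDV_1|.
\end{equation}

This holds for all values of the other means, so we may draw them independently and uniformly from $[-A,A]$. The data of another unit consist of its residuals and its two sample means. Their law is within $O(1/A)$, in total variation, of the product of the residual law and the uniform law on $[-A,A]^2$. Take $A=n^2$.

Let $\ell_n(x)\in[0,1]$ be the expectation of $|P_1-\PDV_1|$ when unit $1$ has data $x$ and the other units follow $\Pi_H$ with these random means. Then $\int\ell_nq_H\le r_n$. If the residual laws under $\Pi$ and $\Pi_H$ are within $\nu$ in total variation, then
\begin{equation}
\label{eq:transfer}
\EE_\Pi|P_1-\PDV_1|\le r_n+\int\ell_n\,|q_\Pi-q_H|+n\nu+O(1/n).
\end{equation}
Since $q_H>0$ everywhere, $r_n\to0$ implies $\int\ell_n|f|\to0$ for each fixed $f\in L^1$.

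\emph{Parts (b) and (c).} Take $\Pi=\Pi_N$ from Lemma~\ref{lemm:prior}, with $N=\lceil C\log n\rceil$ and $C$ so large that $\nu\le n^{-2}$. Suppose that $r_n=o(\varepsilon_N)$ along a subsequence. By (ii) and \eqref{eq:transfer}, the right side of \eqref{eq:key} is $o(\varepsilon_N)$. The left side is $\{b\kappa_\Theta+o(1)\}\varepsilon_N$. This contradicts $\kappa_\Theta>0$.

\emph{Part (a).} Let $\phi_v$ be the $\mathrm N(0,v)$ density, and consider
\[
f_{v,\pm}=(1\mp\varepsilon^3\partial_x^3+\varepsilon^8\partial_x^8)\,\phi_v .
\]
This is $\phi_v(x)$ times a monic polynomial of degree eight in $z=\varepsilon x/v$. As $\varepsilon\to0$, its coefficients converge to those of $1\pm z^3+z^8$, uniformly in $v\in[L,U]$. The limit is positive on $\RR$. So for small $\varepsilon$, $f_{v,\pm}$ is a probability density with mean zero and variance $v$.

Let $\Pi'$ draw $v,v'$ from $h$ and a uniform sign, and let it set $F_A=f_{v,\pm}$ and $F_B=\mathrm N(0,v')$. The error vector then has characteristic function
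\[
\big\{(1+\varepsilon^8t_1^8)(1+\varepsilon^8t_2^8)-\varepsilon^6t_1^3t_2^3\big\}\,\Lambda(t,s).
\]
When $t_1+t_2=0$, the factor in braces equals $\beta(|t|^2/2)$, where $\beta(u)=(1+\varepsilon^8u^4)^2+\varepsilon^6u^3$. By integration by parts, $\beta(|t|^2/2)\Lambda(t,s)$ is the characteristic function generated by the signed variance density $H'=\{\beta(\partial_v)h\}\otimes h$. This density has total mass one and is bounded uniformly in small $\varepsilon$.

For a fixed small $b>0$, the measure $\Pi=\Pi_H+b(\Pi'-\Pi_{H'})$ therefore lies in $\cP(M)$ and has exactly the same residual law as $\Pi_H$. Moreover, $q_\Pi-q_H=b\varepsilon^6g_\Theta+O(\varepsilon^8)$ in $L^1$, where
\[
\Theta(t)=t_1^3t_2^3+(t_1^2+t_2^2)^3/8,\qquad\Theta(1,1)=2 .
\]
Fix $\varepsilon$ so small that the left side of \eqref{eq:key} is positive. If $r_n\to0$ along a subsequence, then \eqref{eq:transfer} with $\nu=0$ shows that the right side tends to zero. This is a contradiction.

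\emph{Part (d).} Let $H_n$ be obtained from $H$ by adding $-(2/n)\,h'\otimes h$ to its density. For large $n$ it is a probability distribution with $H_n\le(1+C/n)H$. Also $q_{H_n}-q_H=g_\Theta/n$ with $\Theta(t)=\sum_jt_j^2$. The likelihood ratio of all $n$ units is at most $(1+C/n)^n\le e^C$. So \eqref{eq:key} gives $\kappa_\Theta/n\le(1+e^C)r_n$.
\end{proof}

\end{document}
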